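# The Exact Memory Cost of Online Tensor Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming platforms discard observations after use, yet they must report confidence intervals for contrasts that were not specified while the data were arriving. We determine how much memory this takes in low-rank tensor regression with an unknown design covariance. Let $n$ be the sample size, $d$ the number of free parameters and $\kappa$ a bound on the condition number of the design. Efficient point estimates can be computed with $O(d\log n)$ bits. We prove that valid level-$(1-\alpha)$ intervals with expected length at most $1+\varepsilon$ times the oracle length require, and can be computed in one pass with,

$$
(1+o(1))\,\frac{z_{\alpha/2}^2\,J(\kappa)}{8\log 2}\cdot\frac d\varepsilon\quad\text{bits},\qquad J(\kappa)=\log\frac{\kappa-1}{\log\kappa}-1+\frac{\log\kappa}{\kappa-1}.
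$$

The law holds for sufficiently long streams with $\log n\ll1/\varepsilon\ll d$, and it covers ordinary linear regression. It is attained by Student's $t$ interval built from compressed Gaussian replicates, so no other use of the same memory does better to first order. The lower bound rests on a new information inequality for random subspaces, which also gives the exact asymptotic size of a sketch of a well-conditioned quadratic form.

## 1 Introduction

An advertising platform learns how purchases respond to product category, customer action and time of day. These effects form a large tensor that is well described by a few factors. The records arrive too quickly to be kept, so the platform updates a small summary and discards them. Managers ask their questions later. One compares two promotions for a single category, and another asks for an average over a new customer segment. Each needs a confidence interval computed from the summary alone.

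Wen, Sun and Zhang (2023) introduced online inference for this setting. They estimate the tensor by stochastic gradient descent (SGD), debias it online, and obtain normal intervals for linear forms. Their theory assumes independent design entries of unit variance. The standard error of every linear form is then determined by the tensor and the noise level.

In practice, page views, cart additions and other covariates are correlated in an unknown way. The standard errors then depend on a $d\times d$ matrix, whereas the estimate has only $d$ coordinates. Existing online methods either store such a matrix or accept longer intervals in exchange for less memory. This raises a basic question: *how much must a streaming procedure remember in order to quantify its uncertainty efficiently?*

**Our contributions:** We answer this question with the exact leading constant. On the methodological side, we construct a one-pass procedure that stores Gaussian replicates of the estimation error as short indices into a random codebook. On the theoretical side, we establish three results.

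1. **The exact memory cost.** Theorem 4.1 proves the law in the abstract, with a lower bound over all procedures. In effect, each degree of freedom of a Student interval costs $dJ(\kappa)/(2\log2)$ bits, and nothing else buys shorter intervals more cheaply. Inference therefore needs more memory than estimation by an unbounded factor.

2. **An information inequality for subspaces.** Theorem 4.2 bounds the size of any sketch of a projection by an integral of its precision against the Green's function of $[0,1]$. Corollary 4.1 deduces the sharp constant for sketching quadratic forms.

3. **Entrywise inference.** Theorem 4.3 shows that memory of order $d/\varepsilon$ is necessary even if only single entries of a rank-one tensor are requested.

## 2 Related Literature

Three lines of work bear on our results.

**Online Inference Based on SGD.** Chen et al. (2020) estimate the full asymptotic covariance by plug-in and batch means, and Guan, Jiang and Na (2026) study online covariance estimation on manifolds. Alternatives include the online bootstrap (Fang, Xu and Yang, 2018), random scaling (Lee et al., 2022), and Student intervals from parallel runs (Zhu et al., 2024; Wei et al., 2026). The extra length of self-normalized intervals was analyzed by Glynn and Iglehart (1990). He and Lam (2024) prove optimality of batching methods for a given number of model evaluations. These works analyze particular constructions or restrict the form of the summary. We restrict only its size.

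**Statistical Inference for Low-Rank Models.** Xia, Zhang and Zhou (2022) study tensor PCA and regression, and Ma and Xia (2024) attain the Cramér–Rao bound in tensor completion. Li, Simchi-Levi and Sun (2026) identify an anisotropic information operator as an obstacle to efficient inference. Streaming methods include Wen et al. (2023) and Peng et al. (2026). To our knowledge, this literature contains no memory lower bound for inference.

**Memory, Sketching and Coding.** Memory lower bounds for estimation appear in Steinhardt and Duchi (2015), Sharan, Sidford and Valiant (2019), and Wu, Wang and Deng (2026). The result closest to ours is due to Andoni et al. (2016). They show that answering each quadratic query to a positive semidefinite matrix with relative error $\delta$ takes $d/\delta^2$ bits, up to logarithmic factors. This anticipates our order $d/\varepsilon$. It does not determine the constant or the dependence on $\kappa$, and it does not address confidence intervals or one-pass computation. Hadar et al. (2019) prove an exact law of similar spirit for estimating a scalar correlation.

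Our upper bound uses two known ideas. One is to describe a sample by its index in a rejection sampler (Harsha et al., 2010). The other is the entropy-optimal drift of Föllmer (see Lehec, 2013). Coding the steps of a diffusion in this way has been used for image compression by Theis et al. (2022).

## 3 Online Low-Rank Tensor Estimation with Bounded Memory

### 3.1 Low-rank Tensor Models

We observe an i.i.d. stream

$$
y_t=\langle\mathcal X_t,\mathcal T^\star\rangle+\xi_t,\qquad t=1,\dots,n,
$$

where $\mathcal T^\star\in\mathbb R^{p_1\times p_2\times p_3}$ has Tucker rank $\mathbf r=(r_1,r_2,r_3)$. Tensors of this rank form a manifold of dimension

$$
d=r_1r_2r_3+\sum_{k=1}^3r_k(p_k-r_k).
$$

Taking $p_2=p_3=1$ and $\mathbf r=(1,1,1)$ gives ordinary linear regression. We write $\|\cdot\|$ for the Euclidean norm of a tensor and for the spectral norm of an operator.

**Assumption 3.1.**

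1. The design is $\mathcal X_t\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is unknown and $\kappa^{-1}I\preceq\Sigma\preceq I$. The noise $\xi_t\sim\mathcal N(0,1)$ is independent of $\mathcal X_t$.
2. A rank-$\mathbf r$ initial value $\mathcal T_0$ is given, with $\|\mathcal T^\star-\mathcal T_0\|\le c_0$. The nonzero singular values of its matricizations lie in $[\kappa_0^{-1},\kappa_0]$.

The quantities $\kappa>1$, $\kappa_0$, $\mathbf r$ and the level $\alpha\in(0,1)$ are fixed, and $c_0>0$ is a sufficiently small constant. The second condition is a warm start, as in Wen et al. (2023).

Let $P_{\mathcal T}$ be the orthogonal projection onto the tangent space at $\mathcal T$, and define

$$
V_{\mathcal T}=(P_{\mathcal T}\Sigma P_{\mathcal T})^+,\qquad v_{\mathcal T}(\mathcal H)=\langle\mathcal H,V_{\mathcal T}\mathcal H\rangle .
$$

Then $P_{\mathcal T}\preceq V_{\mathcal T}\preceq\kappa P_{\mathcal T}$. The efficient variance for $h^\star=\langle\mathcal T^\star,\mathcal H\rangle$ is $v_{\mathcal T^\star}(\mathcal H)/n$. With $z=z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$, the oracle interval therefore has length $2z\sqrt{v_{\mathcal T^\star}(\mathcal H)/n}$.

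Given $A\ge2$, we call $\mathcal H\ne0$ *admissible* if $\|\mathcal H\|\le A\|P_{\mathcal T^\star}\mathcal H\|$. This is the usual alignment condition, and $A$ may grow with the dimension.

### 3.2 Memory and Efficiency

An *$S$-bit procedure* holds a state in $\{0,1\}^S$. At time $t$ it replaces the state by any measurable function of $t$, the old state, $(\mathcal X_t,y_t)$ and a read-only random tape $\omega$. The tape is independent of the data and is not counted as memory. After time $n$ a form $\mathcal H$ is revealed. The procedure returns an interval $\mathrm{CI}$ that depends only on $\mathcal H$, $\omega$ and the final state.

**Definition 3.1.** A procedure is *$\varepsilon$-efficient* if, for every $(\mathcal T^\star,\Sigma)$ allowed by Assumption 3.1 and every admissible $\mathcal H$,

$$
\mathbb P(h^\star\in\mathrm{CI})\ge1-\alpha,\qquad \mathbb E|\mathrm{CI}|\le(1+\varepsilon)\,2z\sqrt{v_{\mathcal T^\star}(\mathcal H)/n}.\tag{1}
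$$

Let $S^\star(\varepsilon)$ be the least $S$ for which such a procedure exists.

All limits are taken as $d\to\infty$, with $n$, $A$ and $\varepsilon$ depending on $d$.

**Assumption 3.2.**

1. $\varepsilon\to0$, $\varepsilon d\to\infty$ and $n\ge A^2d^2\varepsilon^{-10}$.
2. $\varepsilon\log n\to0$.

The second condition makes the storage of the point estimate negligible. We have not optimized the power of $\varepsilon$ in the first.

### 3.3 Online Estimation

Call $m=\lfloor\varepsilon^3n\rfloor$ consecutive unused observations a *block*. One block approximates the product of $P\Sigma P$ with one stored tangent vector. A power series then lets us apply an analytic function of $P\Sigma P$ to that vector, using $O(\log n)$ blocks and no matrix storage (Lemma A.3). Let $\mathcal R$ denote the rank-$\mathbf r$ truncated higher-order SVD.

> **Algorithm 1: Point Estimation**
>
> 1. Starting from $\mathcal T_0$, repeat $C\log n$ times, each time on a new block,
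> $$\mathcal T\leftarrow\mathcal R\big(\mathcal T+P_{\mathcal T}\operatorname{ave}\{(y_t-\langle\mathcal X_t,\mathcal T\rangle)\mathcal X_t\}\big).$$
> Reset to $\mathcal T_0$ if $\|\mathcal T-\mathcal T_0\|>3c_0$. Call the result $\widehat{\mathcal T}$, and put $P=P_{\widehat{\mathcal T}}$ and $V=V_{\widehat{\mathcal T}}$.
> 2. Reserve the last $C\varepsilon^{-1}\log n$ blocks. On the other unused observations, accumulate $\mathcal G=P\operatorname{ave}\{(y_t-\langle\mathcal X_t,\widehat{\mathcal T}\rangle)\mathcal X_t\}$.
> 3. Use reserved blocks to compute an approximation $\mathcal D$ of $V\mathcal G$. For a form $\mathcal H$, return $\hat h=\langle\widehat{\mathcal T}+\mathcal D,\mathcal H\rangle$.

**Proposition 3.1.** *Under Assumptions 3.1 and 3.2, Algorithm 1 uses $O(d\log n)$ bits. Uniformly over the parameters and admissible $\mathcal H$,*

$$
\sup_u\Big|\mathbb P\Big(\sqrt n(\hat h-h^\star)\le u\sqrt{v_{\mathcal T^\star}(\mathcal H)}\Big)-\Phi(u)\Big|=o(\varepsilon).
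$$

This is a streaming version of the classical one-step estimator. It shows that the center of the interval is cheap, so any further cost comes from its width.

## 4 Online Statistical Inference with Bounded Memory

### 4.1 Constructing Compressed Replicates

Given $B$ independent draws $g^{(b)}\sim\mathcal N(0,V)$, the average of $\langle g^{(b)},\mathcal H\rangle^2$ yields a Student interval with $B$ degrees of freedom. Its expected length exceeds the oracle length by the fraction $z^2/(4B)+O(B^{-2})$.

We do not need to store any particular draw, since any vector with the right law will serve. We can therefore select one from a list of spherical Gaussian vectors on the tape and store its index. The logarithm of the index is roughly the relative entropy between the two laws. Put

$$
\bar v=\frac{\kappa-1}{\log\kappa},\qquad J(\kappa)=\log\bar v-1+\frac1{\bar v}.
$$

The number $e^{J(\kappa)}$ is Specht's (1960) ratio. It satisfies

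$$
J(\kappa)=\max_{1\le v\le\kappa}\Big\{\frac v{\bar v}-1-\log\frac v{\bar v}\Big\}=\max_{0\le x\le1}\big\{\log(1+(\kappa-1)x)-x\log\kappa\big\}.\tag{2}
$$

Indeed, the first function is convex and equals $J(\kappa)$ at both endpoints. The second is concave and is maximized where $1+(\kappa-1)x=\bar v$. The first expression in (2) will govern the upper bound, and the second the lower bound.

Selecting directly from the list would require the density of $\mathcal N(0,V)$, which we cannot store. We instead build each replicate in $L$ steps, where $L$ is a large constant. Each step needs only a mean vector. On the tangent space, identified with $\mathbb R^d$, define

$$
U_j=\bar vI+\frac j{L-1}(V-\bar vI)\quad(0\le j\le L),\qquad M_0=I,\qquad M_j=(U_{j+1}U_{j-1}^{-1})^{1/2}\quad(1\le j<L).
$$

> **Algorithm 2: Student Intervals from Compressed Replicates**
>
> Run Algorithm 1 and set $B=\lceil z^2/\{4\varepsilon(1-2/L)\}\rceil$. For each $b\le B$, start from $g_0=0$ and do the following for $j=0,\dots,L-1$.
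>
> 1. Use reserved blocks to compute an approximation $\mu$ of $(M_j-I)g_j$. Put $D=L\|\mu\|^2/(2\bar v)$ and $\gamma=D+2\sqrt{D\log n}$.
> 2. Read a new i.i.d. list $\zeta_1,\zeta_2,\ldots\sim\mathcal N(0,\bar vI/L)$ from the tape. Let $\Lambda$ be the density ratio of $\mathcal N(\mu,\bar vI/L)$ to this law. Accept $\zeta_i$ with probability $e^{-\gamma}\Lambda(\zeta_i)\mathbf 1\{\Lambda(\zeta_i)\le e^\gamma\}$.
> 3. Store only the first accepted index $i$, and put $g_{j+1}=g_j+\zeta_i$.
>
> Put $g^{(b)}=g_L$. For a form $\mathcal H$, rebuild the replicates from their indices and return
> $$\hat v=\min\Big\{\frac1B\sum_b\langle g^{(b)},\mathcal H\rangle^2,\ 2\kappa\|P\mathcal H\|^2\Big\},\qquad \mathrm{CI}=\hat h\pm\Big(1+\frac\varepsilon L\Big)t_{B,\alpha/2}\sqrt{\hat v/n}.$$
> If the indices would occupy more than $Bd\{J(\kappa)/2+C_1/L\}/\log2$ bits, discard them and use $\hat v=2\kappa\|P\mathcal H\|^2$. Here $C_1$ depends only on $\kappa$.

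### 4.2 The Exact Memory Cost

Our main result states that this construction cannot be improved.

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2,*

$$
S^\star(\varepsilon)=(1+o(1))\,\frac{z^2J(\kappa)}{8\log2}\cdot\frac d\varepsilon .
$$

*Algorithm 2 attains this up to a factor $1+O(1/L)$. The lower bound does not need Assumption 3.2(2). It holds for every method that reduces the data to $S$ bits before $\mathcal H$ is revealed, whatever its working memory or number of passes.*

The lower bound has two parts. The first is statistical. Coverage is a strictly concave function of length, so a valid interval whose length fluctuates must be longer on average. Hence (1) forces the length to estimate the standard error accurately, wherever the interval is centered. The second part bounds the memory needed for that accuracy.

A *sketch* maps an orthogonal projection $\Pi$ on $\mathbb R^d$ to $S$ bits. From these bits and a unit vector $h$, a decoder produces an estimate $\hat x$ of $x=h^\top\Pi h$. Both maps may be randomized and may share a random tape.

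**Theorem 4.2.** *Fix $a>0$ and a positive Lipschitz function $w$ on $[0,1]$. Let $\varepsilon\to0$ and $\varepsilon d\to\infty$. Suppose that an $S$-bit sketch satisfies*

$$
\mathbb E\min\{(\hat x-x)^2,a^2\}\le\varepsilon\,w(x)\qquad\text{for every }\Pi\text{ and every unit }h.\tag{3}
$$

*Then, for every $\beta\in(0,1)$,*

$$
\liminf\frac{\varepsilon S\log2}{d}\ \ge\ \phi(\beta):=\int_0^1\frac{\min(\beta,x)\{1-\max(\beta,x)\}}{w(x)}\,dx .
$$

Equivalently, $\phi$ solves $\phi''=-1/w$ with $\phi(0)=\phi(1)=0$.

We outline the main difficulty. For a random $h$, the value $h^\top\Pi h$ is close to $\operatorname{rank}(\Pi)/d$. An argument based on random queries therefore tests the sketch at only one value of $x$. Other values occur on exponentially rare queries, and the sharp constant depends on all of them.

We reach these queries by repeatedly halving the space into subspaces invariant under $\Pi$. The relative rank of $\Pi$ in the current subspace performs a random walk. Accuracy at the current relative rank forces the sketch to carry information about the next split. The chain rule adds these contributions, and the occupation measure of the walk gives the Green's function.

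**Corollary 4.1.** *Let $\varepsilon\to0$ and $\varepsilon d\to\infty$. Consider sketches of matrices $I\preceq V\preceq\kappa I$ that satisfy $\mathbb E(\hat v/h^\top Vh-1)^2\le\varepsilon$ for every $V$ and every $h\neq0$. Their minimal size is $(1+o(1))\,dJ(\kappa)/(\varepsilon\log2)$ bits.*

**Remark 4.1 (Source of the cost).** If $\Sigma$ is known, then $v_{\widehat{\mathcal T}}(\mathcal H)$ can be evaluated directly. If $\mathcal H$ is announced in advance, Lemma A.3 computes it with relative error $o(\varepsilon)$. In both cases $O(d\log n)$ bits suffice. The cost $d/\varepsilon$ arises only when the design is unknown and the question is asked afterwards.

**Remark 4.2 (Quadratic memory).** The lower bound holds along every sequence satisfying Assumption 3.2(1). Hence half of it holds whenever $K/d\le\varepsilon\le1/K$ and $n\ge A^2d^2\varepsilon^{-10}$, for some constant $K$. On long streams, an excess length of order $1/d$ therefore requires $\Omega(d^2)$ bits.

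**Remark 4.3 (Running time).** The theorem concerns memory. The list search in Algorithm 2 takes exponential time. Drawing the increments directly and storing the rounded replicates takes polynomial time and $O(\varepsilon^{-1}d\log n)$ bits.

### 4.3 Entrywise Inference

In linear regression the $d$ coordinate variances can simply be tabulated. An entry of a low-rank tensor involves several factors, so its variance depends on the covariances between them. This already makes entrywise inference expensive.

**Theorem 4.3.** *Let $p_1=p_2=p_3=p$, $\mathbf r=(1,1,1)$, $A=2p$ and $\mathcal T_0=u\otimes u\otimes u$ with $u=\mathbf 1/\sqrt p$. Suppose that (1) is required only for admissible forms $\mathcal H=e_i\otimes e_j\otimes e_k$. Under Assumptions 3.1 and 3.2, the minimal memory is $\Theta(d/\varepsilon)$ bits.*

We do not determine the constant for this restricted class of forms.

## 5 Numerical Illustration

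The table evaluates the leading term of Theorem 4.1 for 95% intervals with 1% excess length, which corresponds to about 96 degrees of freedom. These are values of the asymptotic formula. We report no simulations and make no claim about the rate of convergence.

| $\kappa$ | Bits per parameter for one degree of freedom | Bits per parameter for 1% excess length |
|---|---|---|
| 2 | 0.043 | 4.1 |
| 10 | 0.447 | 42.9 |
| 100 | 1.525 | 146.5 |

For comparison, a replicate stored in single precision uses 32 bits per parameter.

---

# Supplementary Material

Section A states the auxiliary lemmas. Sections B, C and D prove Proposition 3.1, Theorem 4.2 and Theorem 4.1. Section E proves Corollary 4.1 and Theorem 4.3. Section F proves the lemmas.

## A Notation and Some Lemmas

Logarithms are natural, $\varphi=\Phi'$, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm of a matrix. Constants $c,C$ depend only on the fixed quantities. All $o(\cdot)$ terms are uniform over parameters and forms. We abbreviate $P_0=P_{\mathcal T_0}$, $V_0=V_{\mathcal T_0}$ and $v_0=v_{\mathcal T_0}(\mathcal H)$.

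Put $\eta=C\sqrt{d/m}$. Assumption 3.2 gives $\log n=o(d)$ and

$$
A\eta\sqrt d=O(\varepsilon^{7/2}),\qquad A\eta^2\sqrt n=O(\varepsilon^2).\tag{4}
$$

The algorithms store low-rank tensors through their cores and factors. They store tangent vectors through coordinates in an orthonormal basis determined by the stored tensor. Each number is rounded to a multiple of $n^{-10}$ and truncated at $\pm n^{10}$, so it occupies $O(\log n)$ bits. Truncation occurs with probability $O(e^{-n})$, and rounding changes each average or iterate by at most $n^{-8}$.

**Lemma A.1 (Geometry).** *Let $\mathcal T,\mathcal T'$ have rank $\mathbf r$ and lie within $3c_0$ of $\mathcal T_0$. Let $\theta$ be tangent at $\mathcal T$ with $\|\theta\|\le2c_0$. Then $\mathcal R(\mathcal T+\theta)$ has rank $\mathbf r$. With $C$ independent of $c_0$,*

$$
\|P_{\mathcal T}-P_{\mathcal T'}\|\le C\|\mathcal T-\mathcal T'\|,\qquad \|(I-P_{\mathcal T})(\mathcal T'-\mathcal T)\|\le C\|\mathcal T-\mathcal T'\|^2,
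$$

$$
\|\mathcal R(\mathcal T+\theta)-\mathcal T-\theta\|\le C\|\theta\|^2,\qquad \big|\sqrt{v_{\mathcal T}(\mathcal H)}-\sqrt{v_{\mathcal T'}(\mathcal H)}\big|\le C\|\mathcal T-\mathcal T'\|\,\|\mathcal H\|.
$$

**Lemma A.2 (One block).** *Fix a rank-$d$ projection $P$ and a tensor $\mathcal E$. For averages over at least $m$ fresh observations, with probability at least $1-e^{-d}$,*

$$
\|P\operatorname{ave}\{\langle\mathcal X_t,\mathcal E\rangle\mathcal X_t\}-P\Sigma\mathcal E\|\le\eta\|\mathcal E\|,\qquad\|P\operatorname{ave}\{\xi_t\mathcal X_t\}\|\le\eta .
$$

**Lemma A.3 (Matrix functions).** *Let $\rho=1-1/(2\kappa)$. Let $f$ be a fixed function, real on the real axis and analytic near the disc $|\lambda-1|\le\rho$. For a given tangent vector $g$ with $\|g\|\le n$, one can compute $f(P\Sigma P)g$ within error $C_f\eta\|g\|+n^{-7}$. This takes $O(\log n)$ blocks and $O(d\log n)$ bits, and fails with probability $O(e^{-d}\log n)$.*

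**Lemma A.4 (Random reflections).** *Let $N\ge4$ be even. Let $Q$ be uniformly distributed among symmetric $N\times N$ matrices with $Q^2=I$ and $\operatorname{tr}Q=0$. For every symmetric $M$ with trace zero,*

$$
\log\mathbb Ee^{\langle M,Q\rangle}\le\frac{\|M\|_{\mathrm F}^2}N\Big(1+\frac{C\|M\|}N\Big).
$$

**Lemma A.5 (Length estimates the standard error).** *Under Assumptions 3.1 and 3.2(1), there is a prior for $\mathcal T^\star$, not depending on $\Sigma$ or $\mathcal H$, with the following property. Let $0<\|\mathcal H\|\le(A/2)\|P_0\mathcal H\|$, and suppose that a procedure satisfies (1) whenever this $\mathcal H$ is admissible. Define*

$$
R=\frac{|\mathrm{CI}|}{2z\sqrt{v_0/n}},\qquad\ell(R)=R-1-\frac{\Phi(zR)-\Phi(z)}{z\varphi(z)} .
$$

*Then $\mathbb E\ell(R)\le(1+o(1))\varepsilon$ for every $\Sigma$, where the expectation includes the prior.*

The function $\ell$ is convex on $[0,\infty)$, with $\ell(1)=\ell'(1)=0$ and $\ell''(1)=z^2$.

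## B Proof of Proposition 3.1

The algorithm holds a bounded number of vectors of length $O(d)$, which gives the memory bound. All applications of Lemma A.2 succeed together with probability at least $1-ne^{-d}$.

**Step 1: the pilot.** Let $\mathcal E=\mathcal T^\star-\mathcal T$ be the current error, with $\|\mathcal E\|\le c_0$. By Lemma A.2, the tangent step is $P_{\mathcal T}\Sigma\mathcal E+O(\eta)$. By Lemma A.1, the next error is

$$
(P_{\mathcal T}-P_{\mathcal T}\Sigma P_{\mathcal T})\mathcal E+O(\|\mathcal E\|^2+\eta).
$$

For small $c_0$, its norm is at most $(1-1/(2\kappa))\|\mathcal E\|+C\eta$. So no reset occurs, and after $C\log n$ steps,

$$
\|\widehat{\mathcal T}-\mathcal T^\star\|\le C\eta.\tag{5}
$$

By Lemma A.1 and (4), this implies $v_{\widehat{\mathcal T}}(\mathcal H)=(1+o(\varepsilon))v_{\mathcal T^\star}(\mathcal H)$.

**Step 2: the correction.** Condition on a pilot satisfying (5), and put $\mathcal E=\mathcal T^\star-\widehat{\mathcal T}$. Write $\mathcal G=P\Sigma\mathcal E+\mathcal W$, so that $\|\mathcal G\|\le C\eta$. Lemma A.3 with $f(\lambda)=1/\lambda$ gives $\mathcal D=V\mathcal G+O(\eta^2)$. Since $V\Sigma P=P$, Lemma A.1 gives $V\Sigma\mathcal E=\mathcal E+O(\eta^2)$. Therefore

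$$
\hat h-h^\star=\langle V\mathcal H,\mathcal W\rangle+O(\eta^2\|\mathcal H\|).
$$

By (4), the remainder is $O(\varepsilon^2)$ standard errors.

The leading term is the centered average of $n'$ independent copies of $(\xi+\langle\mathcal X,\mathcal E\rangle)\langle\mathcal X,V\mathcal H\rangle$, where $n'=(1-O(\varepsilon^2\log n))n=(1-o(\varepsilon))n$. Each copy has variance $(1+O(\eta^2))v_{\widehat{\mathcal T}}(\mathcal H)$ and a bounded standardized third moment. The Berry–Esseen theorem proves the claim conditionally on the pilot, and hence unconditionally. ∎

## C Proof of Theorem 4.2

Fix a small $\delta>0$ with $4\delta\le a$ such that $\beta$ lies in the interior of $I_\delta=[\sqrt\delta,1-\sqrt\delta]$. Put $K=\lceil\delta^{-3}\rceil$. By restricting to a subspace, we may assume that $2^K$ divides $d$. We let $d\to\infty$ first and $\delta\to0$ afterwards. Constants $C$ do not depend on $\delta$.

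### Step 0: symmetrization

Add a Haar orthogonal matrix $O$ to the tape. Encode $O\Pi O^\top$ and query $Oh$. This preserves (3). For projections of a fixed rank, the orbit of $(\Pi,h)$ is determined by $h^\top\Pi h$. Hence *the law of $\hat x$ given $(\Pi,h)$ now depends only on $h^\top\Pi h$*.

Let $Z$ denote the sketch together with the tape. The tape is independent of the input, so the mutual information between $Z$ and any variables used to generate $\Pi$ is at most $S\log2$.

### Step 1: a random tree of subspaces

A node $\nu$ at depth $k$ carries a subspace $E$ of dimension $N=d2^{-k}$ and an integer label $q$. Its *ratio* is $x=q/N$. The root has $E=\mathbb R^d$ and $q=\lfloor\beta d\rfloor$, and it is split. Any other node is split if its depth is less than $K$ and its parent's ratio lies in $I_\delta$. A split node thus has $\min(x,1-x)\ge\sqrt\delta/2$.

To split $\nu$, draw a uniform trace-zero reflection $Q_\nu$ of $E$. Its two eigenspaces are the children. Independently, draw $q_+$ uniformly from the integers with $|2q_+-q|\le\delta N$. Give the $+1$ and $-1$ eigenspaces the labels $q_+$ and $q-q_+$. Their ratios are $x\pm\Delta_\nu$, where $\Delta_\nu=(2q_+-q)/N$. This variable is symmetric, with

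$$
|\Delta_\nu|\le\delta,\qquad\mathbb E\Delta_\nu^2=\delta^2/3+o(1).
$$

On each leaf, draw a uniform projection whose rank is the label. Let $\Pi$ be their sum. It has rank $\lfloor\beta d\rfloor$, and we feed it to the sketch.

Let $\mathcal F_k$ record all subspaces and labels down to depth $k$. Given $\mathcal F_k$, the subtrees at depth $k$ are independent. The chain rule and superadditivity of mutual information for independent variables give

$$
S\log2\ \ge\ \sum_{k<K}\ \sum_{\nu\text{ at depth }k}I(Q_\nu,\Delta_\nu;Z\mid\mathcal F_k),\tag{6}
$$

where absent and unsplit nodes contribute zero.

For a split node at depth $k$, let $\Pi_\nu$ be the restriction of $\Pi$ to $E$. Define

$$
W_\nu=\frac{\mathbb E[\Pi_\nu-xI_E\mid Z,\mathcal F_k]}{x(1-x)},\qquad F_\nu=\tfrac12\,\mathbb E\big[\|W_\nu\|_{\mathrm F}^2\mid\mathcal F_k\big].
$$

The matrix $W_\nu$ has trace zero and satisfies $\|W_\nu\|\le2/\sqrt\delta$. The quantity $F_\nu$ plays the role of a Fisher information.

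### Step 2: information carried about one split

Condition on $\mathcal F_k$ and drop the subscript from $Q$, $\Delta$ and $W$. Given $\Delta$, the pair $(Q,\Pi_\nu)$ is invariant in law under conjugation by the orthogonal group of $E$. It is also independent of the rest of $\Pi$. This has two consequences.

First, $\Pi_\nu$ is uniform of rank $q$ for every value of $\Delta$. Hence $\Delta$ is independent of $(\Pi,Z)$.

Second, $\mathbb E[Q\mid\Pi,\Delta]$ commutes with the stabilizer of $\Pi_\nu$. It is therefore scalar on the range of $\Pi_\nu$ and on its kernel. The identities $\operatorname{tr}Q=0$ and $\operatorname{tr}(Q\Pi_\nu)=N\Delta$ determine the two scalars:

$$
\mathbb E[Q\mid\Pi,\Delta]=\frac\Delta x\,\Pi_\nu-\frac\Delta{1-x}(I_E-\Pi_\nu)=\Delta\,\frac{\Pi_\nu-xI_E}{x(1-x)}.
$$

Since $Z$ depends on the tree only through $\Pi$, we obtain $\mathbb E[Q\mid Z,\Delta]=\Delta W$.

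Apply the Donsker–Varadhan inequality with the test function $\langle M,Q\rangle$, where $M=N\Delta W/2$. By Lemma A.4, the relative entropy of the law of $Q$ given $(Z,\Delta)$, with respect to the uniform law, is at least

$$
\langle M,\Delta W\rangle-\frac{\|M\|_{\mathrm F}^2}N(1+C\sqrt\delta)=(1-C\sqrt\delta)\,\frac N4\,\Delta^2\|W\|_{\mathrm F}^2 .
$$

The average of this relative entropy is $I(Q;Z\mid\Delta)\le I(Q,\Delta;Z)$. Using the independence of $\Delta$ and $Z$, and substituting in (6), we find for large $d$ that

$$
S\log2\ \ge\ (1-C\sqrt\delta)\,\frac{\delta^2}6\ \mathbb E\sum_{\nu\text{ split}}N_\nu F_\nu .\tag{7}
$$

### Step 3: accuracy forces $F_\nu$ to be large

Let $\nu$ be a split node at depth $k\ge1$, and let $y\in I_\delta$ be its parent's ratio. Write $[\,\cdot\,]$ for clipping to $[y-2\delta,y+2\delta]$. By Step 0, there is a function $\mu_y$ with

$$
\mathbb E\big([\hat x]\mid\Pi,h\big)=\mu_y(h^\top\Pi h).
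$$

For every real $s$ we have $|[\hat x]-[s]|\le\min\{|\hat x-s|,a\}$. Thus (3) gives

$$
|\mu_y(s)-[s]|\le\sqrt{\varepsilon w(s)},\qquad0\le s\le1.\tag{8}
$$

Condition on $\mathcal F_k$, and draw $h$ independently and uniformly from the unit sphere of $E$. Then $X=h^\top\Pi h$ has law $\operatorname{Beta}(q/2,(N-q)/2)$, with mean $x$ and variance at most $1/N$. We evaluate

$$
T=\mathbb E\Big[([\hat x]-x)\,\frac{X-x}{x(1-x)}\Big]
$$

in two ways.

First, define $\psi(j)=\mathbb E\,\mu_y\big(\operatorname{Beta}(j/2,(N+2-j)/2)\big)$. We have

$$
\frac{X-x}{x(1-x)}=\frac Xx-\frac{1-X}{1-x},
$$

and weighting a beta law by either term on the right raises the corresponding parameter by one. Hence $T=\psi(q+2)-\psi(q)$.

Second, $\hat x$ depends on $\Pi$ only through $Z$, so $T=\mathbb E[([\hat x]-x)\,h^\top W_\nu h]$. Because $W_\nu$ has trace zero,

$$
\mathbb E(h^\top W_\nu h)^2=\frac{2\,\mathbb E\|W_\nu\|_{\mathrm F}^2}{N(N+2)}\le\frac{4F_\nu}{N^2}.
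$$

Also $|[\hat x]-x|\le\min\{|\hat x-X|,a\}+|X-x|$. Since $\varepsilon N\to\infty$, condition (3) gives $\mathbb E([\hat x]-x)^2\le(1+C\delta)\varepsilon w(y)$ for large $d$. By the Cauchy–Schwarz inequality,

$$
F_\nu\ \ge\ \frac{\big\{\frac N2(\psi(q+2)-\psi(q))\big\}^2}{(1+C\delta)\,\varepsilon\,w(y)}.\tag{9}
$$

Now condition only on $\mathcal F_{k-1}$. The label $q$ is uniform on consecutive integers $q_1,\dots,q_2$, where $q_1=(y-\delta)N+O(1)$ and $q_2=(y+\delta)N+O(1)$. The node is split for each of these values. The average of the quantity in braces in (9) telescopes to

$$
\frac{N\,\{\psi(q_2+2)+\psi(q_2+1)-\psi(q_1+1)-\psi(q_1)\}}{2(q_2-q_1+1)} .
$$

By (8) and concentration of the beta law, $\psi(j)=j/N+o(1)$ at these four arguments. The average is therefore $1+o(1)$. Jensen's inequality now yields, for large $d$,

$$
\mathbb E[F_\nu\mid\mathcal F_{k-1}]\ \ge\ \frac{1-C\delta}{\varepsilon\,w(y)}.\tag{10}
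$$

### Step 4: summing along the walk

Descend from the root by choosing children with fair coins, and let $x_0,x_1,\dots$ be the ratios encountered. They form a martingale. Let $\tau$ be its first exit time from $I_\delta$, with $\tau=\infty$ if it does not exit. For $1\le k<K$, the path has a split node at depth $k$ exactly when $\tau\ge k$. A node of dimension $N$ is visited with probability $N/d$. Thus (7) and (10) give

$$
\frac{\varepsilon S\log2}d\ \ge\ (1-C\sqrt\delta)\sum_{k=1}^{K-1}\mathbb E\Big[\mathbf 1\{\tau\ge k\}\frac{\delta^2}{6\,w(x_{k-1})}\Big].
$$

Since $\phi''=-1/w$, Taylor's formula shows that on $\{\tau\ge k\}$,

$$
\mathbb E[\phi(x_{k-1})-\phi(x_k)\mid x_0,\dots,x_{k-1}]=(1+O(\delta))\,\frac{\delta^2}{6\,w(x_{k-1})}.
$$

Summing over $k$,

$$
\frac{\varepsilon S\log2}d\ \ge\ (1-C\sqrt\delta)\,\big\{\phi(x_0)-\mathbb E\phi(x_{\tau\wedge(K-1)})\big\}.
$$

The martingale stays in $[0,1]$, and its steps have variance at least $\delta^2/4$. Hence $\mathbb P(\tau>K-1)\le4/\{\delta^2(K-1)\}\le C\delta$. At the exit time, $\phi(x_\tau)\le C\sqrt\delta$. It follows that

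$$
\liminf\frac{\varepsilon S\log2}d\ge\phi(\beta)-C\sqrt\delta .
$$

Letting $\delta\to0$ completes the proof. ∎

## D Proof of Theorem 4.1

### Step 1: the lower bound

Identify the tangent space at $\mathcal T_0$ with $\mathbb R^d$. For a projection $\Pi$ on this space, extended by zero, put $\Sigma=I-(1-1/\kappa)\Pi$. This covariance satisfies Assumption 3.1, and $V_0=P_0+(\kappa-1)\Pi$. For a unit tangent form $\mathcal H=h$ we have $v_0=1+(\kappa-1)x$, where $x=h^\top\Pi h$.

An $\varepsilon$-efficient procedure now gives a sketch of $\Pi$. The encoder draws $\mathcal T^\star$ from the prior of Lemma A.5, simulates the data, and sends the final state. The decoder computes the interval for $h$ and defines $\hat x$ by

$$
1+(\kappa-1)\hat x=\frac{n|\mathrm{CI}|^2}{4z^2}.
$$

Then $R^2=\{1+(\kappa-1)\hat x\}/\{1+(\kappa-1)x\}$. Expand $\ell(R)$ about $\hat x=x$ and use its monotonicity on either side. For small fixed $a$, this gives

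$$
\ell(R)\ \ge\ (1-Ca)\,\frac{z^2(\kappa-1)^2}{8\{1+(\kappa-1)x\}^2}\,\min\{(\hat x-x)^2,a^2\}.
$$

By Lemma A.5, condition (3) holds for large $d$ with

$$
w(x)=(1+C'a)\,\frac{8\{1+(\kappa-1)x\}^2}{z^2(\kappa-1)^2}.
$$

For this $w$,

$$
\phi(\beta)=\frac{z^2}{8(1+C'a)}\big\{\log(1+(\kappa-1)\beta)-\beta\log\kappa\big\}.
$$

Apply Theorem 4.2, maximize over $\beta$ using (2), and let $a\to0$. This proves the lower bound. The argument used only the size of the final state.

### Step 2: the ideal chain

For the upper bound, fix $L$ and condition on a pilot satisfying (5). From here on, constants may depend on $L$, except those in error terms written as powers of $1/L$.

Consider the chain $g_0=0$, $g_{j+1}=M_jg_j+\mathcal N(0,\bar vI/L)$. Its coordinates in an eigenbasis of $V$ are independent. For an eigenvalue $v\in[1,\kappa]$, put $u_j=\bar v+j(v-\bar v)/(L-1)$. For large $L$ these numbers are bounded away from zero.

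The corresponding coordinate of $g_j$ has variance $ju_{j-1}/L$. This holds for $j=1$, and it propagates because $ju_{j+1}+u_0=(j+1)u_j$. Since $u_{L-1}=v$, we obtain $g_L\sim\mathcal N(0,V)$ exactly.

Let $D_j=L\|(M_j-I)g_j\|^2/(2\bar v)$. The relevant eigenvalue of $M_j-I$ is $(v-\bar v)/(Lu_{j-1})+O(L^{-2})$. So one coordinate contributes to $\sum_j\mathbb ED_j$ the amount

$$
\frac{(v-\bar v)^2}{2\bar v}\int_0^1\frac{s\,ds}{\bar v+s(v-\bar v)}+O(1/L)=\frac12\Big(\frac v{\bar v}-1-\log\frac v{\bar v}\Big)+O(1/L).
$$

By (2), this is at most $J(\kappa)/2+O(1/L)$.

Over $B$ chains there are $Bd$ independent contributions with bounded variances. By Chebyshev's inequality, with probability $1-O(1/(Bd))=1-o(\varepsilon)$,

$$
\sum_{b,j}D_j^{(b)}\le Bd\,\{J(\kappa)/2+C/L\}.\tag{11}
$$

Moreover, all the iterates have norm at most $C\sqrt d$, with probability $1-O(Be^{-d})$.

### Step 3: coupling and code length

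As a function of an eigenvalue $\lambda=1/v$ of $P\Sigma P$, the matrix $M_j$ is a ratio of square roots of functions of the form

$$
\lambda u_i=\frac i{L-1}+\Big(1-\frac i{L-1}\Big)\bar v\lambda,\qquad0\le i\le L.
$$

For large $L$, each has positive real part on the disc of Lemma A.3. That lemma therefore computes the drift within $C\eta\sqrt d$ whenever $\|g_j\|\le C\sqrt d$.

Under $\mathcal N(\mu,\bar vI/L)$, the variable $\log\Lambda$ has law $\mathcal N(D,2D)$. It exceeds $\gamma$ with probability at most $1/n$. The accepted vector has this Gaussian law conditioned on $\log\Lambda\le\gamma$. Each actual transition is thus within total variation distance $C\eta\sqrt d+1/n$ of the ideal one.

By (4), we can couple all $B$ actual chains to the ideal chains so that they agree with probability

$$
1-O\big(B\eta\sqrt d+B/n+Be^{-d}\log n\big)=1-o(\varepsilon).
$$

On this event, each computed $D$ equals the ideal one up to $O(\eta d)=o(d)$, and $D=O(d)$.

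Each list element is accepted with probability at least $e^{-\gamma}/2$. The chosen index is therefore at most $\lceil2e^\gamma\log n\rceil$, except with probability $1/n$. We store it in the prefix code of Elias (1975), which uses at most $\log_2i+2\log_2(1+\log_2i)+1$ bits for the integer $i$. Since $\log n=o(d)$, one index takes at most $D/\log2+o(d)$ bits.

By (11), the budget in Algorithm 2 is exceeded with probability $o(\varepsilon)$, for a suitable $C_1$. All other storage is $O(d\log n)=o(d/\varepsilon)$.

### Step 4: coverage and length

Given the pilot, the replicates are independent of $\hat h$. For the ideal chains,

$$
\frac1B\sum_b\langle g^{(b)},\mathcal H\rangle^2\sim v_{\widehat{\mathcal T}}(\mathcal H)\,\chi^2_B/B .
$$

The cap in the definition of $\hat v$ is active with probability at most $e^{-cB}$. By the conditional normal approximation in Section B, the uninflated Student interval has coverage $1-\alpha+o(\varepsilon)$. The factor $1+\varepsilon/L$ adds at least $c\varepsilon/L$ to the coverage. The final interval is therefore valid for large $d$.

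The standard expansions

$$
t_{B,\alpha/2}=z\Big(1+\frac{z^2+1}{4B}\Big)+O(B^{-2}),\qquad\mathbb E\sqrt{\chi_B^2/B}=1-\frac1{4B}+O(B^{-2})
$$

give the expected length for the ideal chains. Because of the cap, failures of the coupling or the budget add $o(\varepsilon)$ oracle lengths. Failure of (5) adds $O(Ane^{-d})=o(\varepsilon)$ oracle lengths. The ratio of the expected length to the oracle length is thus at most

$$
1+\frac\varepsilon L+\frac{z^2}{4B}+o(\varepsilon)\le1+\varepsilon-\frac\varepsilon L+o(\varepsilon).
$$

So Algorithm 2 is $\varepsilon$-efficient for large $d$, and

$$
\limsup\frac{\varepsilon S^\star(\varepsilon)\log2}d\le\frac{z^2}{4(1-2/L)}\Big\{\frac{J(\kappa)}2+\frac{C_1}L\Big\}.
$$

Letting $L\to\infty$ completes the proof. ∎

## E Proofs of Corollary 4.1 and Theorem 4.3

### E.1 Proof of Corollary 4.1

For the lower bound, restrict to $V=I+(\kappa-1)\Pi$. Apply Theorem 4.2 with $w(x)=\{1+(\kappa-1)x\}^2/(\kappa-1)^2$, and use (2).

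For the upper bound, run the sampler of Algorithm 2 with exact drifts, with $d^3$ in place of $n$, and with $B=\lceil2/\{\varepsilon(1-1/L)\}\rceil$. Return $B^{-1}\sum_b\langle g^{(b)},h\rangle^2$ clipped to $[\|h\|^2,\kappa\|h\|^2]$, or return $\|h\|^2$ if the budget is exceeded. By Steps 2 and 3 of Section D, the relative mean squared error is at most $2/B+o(\varepsilon)\le\varepsilon$. Let $L\to\infty$. ∎

### E.2 Proof of Theorem 4.3

The upper bound follows from Theorem 4.1. For the lower bound we use a standard indexing argument. Tangent vectors at $\mathcal T_0$ have the orthogonal decomposition

$$
s\,\mathcal T_0+a_1\otimes u\otimes u+u\otimes a_2\otimes u+u\otimes u\otimes a_3,\qquad a_k\perp u .
$$

For $\mathcal H=e_i\otimes e_j\otimes e_1$ we have $\|P_0\mathcal H\|^2=(3-2/p)/p^2$. So Lemma A.5 applies with $A=2p$.

Let $K$ be a large constant. Put $\varrho=K\sqrt\varepsilon$ and $N=\lfloor c/\varrho^2\rfloor$, so that $N\to\infty$ and $N=o(p)$. At least half of all $N\times N$ sign matrices $\Xi$ satisfy $\|\Xi\|\le C\sqrt N$. Draw $\lfloor p/(2N)\rfloor$ of these independently and uniformly. Let $W$ be the $p\times p$ block-diagonal matrix with blocks

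$$
\Xi\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},
$$

padded with zeros. Then $Wu=W^\top u=0$.

Define $V_0$ by adding the quadratic form $2\varrho\,a_1^\top Wa_2$ to $\frac{1+\kappa}2P_0$. For small $c$, its spectrum on the tangent space lies in $[1,\kappa]$. It therefore arises from the allowed covariance $\Sigma=V_0^++I-P_0$. Moreover,

$$
p^2v_0=\frac{1+\kappa}2\Big(3-\frac2p\Big)+2\varrho W_{ij}.
$$

To recover a sign $W_{ij}$, choose the value whose oracle length is closer to $|\mathrm{CI}|$. An error forces $|R-1|\ge cK\sqrt\varepsilon$, and hence $\ell(R)\ge cK^2\varepsilon$. By Lemma A.5 and Markov's inequality, the error probability is at most $1/10$ for large $K$.

Each block has entropy at least $N^2-1$ bits. By Fano's inequality, each sign has conditional entropy at most $1/2$ bit given the final state and the tape. Therefore

$$
S\ge\lfloor p/(2N)\rfloor\,(N^2/2-1)\ge c\,d/\varepsilon.\qquad∎
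$$

## F Proof of Technical Lemmas

### F.1 Proof of Lemma A.1

The mode-$k$ fibers of $\mathcal T$, $\mathcal T'$ and any one tangent vector at either point span at most $3r_k$ dimensions. Tangent projections and $\mathcal R$ commute with modewise orthogonal maps. They also preserve tensors supported on those spans. In addition,

$$
\|P_{\mathcal T}-P_{\mathcal T'}\|\le\|(I-P_{\mathcal T'})P_{\mathcal T}\|+\|(I-P_{\mathcal T})P_{\mathcal T'}\|,
$$

and each norm on the right is attained at a tangent vector. It therefore suffices to prove the first three bounds when $p_k\le3r_k$.

In these fixed dimensions, the rank-$\mathbf r$ tensors form a smooth embedded manifold, and $\mathcal R$ is a smooth retraction near it (Kressner, Steinlechner and Vandereycken, 2014). The tensors whose nonzero singular values lie in $[1/(2\kappa_0),2\kappa_0]$ form a compact subset. The three bounds follow from Taylor's theorem.

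For the last bound, write $V_{\mathcal T}=(P_{\mathcal T}\Sigma P_{\mathcal T}+I-P_{\mathcal T})^{-1}-(I-P_{\mathcal T})$. This shows that $\|V_{\mathcal T}-V_{\mathcal T'}\|\le C\|\mathcal T-\mathcal T'\|$. Now use $\sqrt{v_{\mathcal T}(\mathcal H)}=\|\Sigma^{1/2}V_{\mathcal T}\mathcal H\|$. ∎

### F.2 Proof of Lemma A.2

In a fixed unit direction, each summand is a product of two Gaussian variables. Its sub-exponential norm is $O(\|\mathcal E\|)$ in the first average and $O(1)$ in the second. Since $m\ge d$, the claim follows from Bernstein's inequality and a union bound over a $1/2$-net of size $5^d$. ∎

### F.3 Proof of Lemma A.3

Write $f(\lambda)=\sum_ic_i\{(1-\lambda)/\rho\}^i$. Cauchy's estimate gives $|c_i|\le C_f$. The operator $G=(P-P\Sigma P)/\rho$ has norm at most $\rho_1=(1-1/\kappa)/\rho<1$.

Start from $x_0=g$, and obtain $x_{i+1}$ from $x_i$ by applying $G$ with $\Sigma$ replaced by its average over a new block. By Lemma A.2, $\|x_{i+1}-Gx_i\|\le2\eta\|x_i\|+Cn^{-8}$. Induction gives

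$$
\|x_i-G^ig\|\le2\eta\,i\,(\rho_1+2\eta)^{i-1}\|g\|+Cn^{-8}.
$$

Accumulate $\sum_ic_ix_i$ over $i\le C\log n$. The omitted tail is at most $C_f\|g\|/n$, and the displayed errors sum to the stated bound. Only a bounded number of vectors is held at any time. ∎

### F.4 Proof of Lemma A.4

Put $f(Q)=\langle M,Q\rangle$ and $b(Q)=\operatorname{tr}(MQMQ)$, so that $|b|\le\|M\|_{\mathrm F}^2$. For $i<j$, let $\partial_{ij}$ be the derivative along conjugation by $e^{sK_{ij}}$, where $K_{ij}=e_ie_j^\top-e_je_i^\top$. Direct calculation gives $\sum K_{ij}^2=-(N-1)I$ and $\sum K_{ij}QK_{ij}=Q$. Consequently,

$$
\sum_{i<j}\partial_{ij}^2f=-2Nf,\qquad\sum_{i<j}(\partial_{ij}f)^2=2\|QM-MQ\|_{\mathrm F}^2=4(\|M\|_{\mathrm F}^2-b).
$$

Let $\Psi(t)=\log\mathbb Ee^{tf}$, and let $\mathbb E_t$ denote expectation under the tilted law. Integration by parts for the invariant measure gives

$$
\Psi'(t)=\frac{2t}N\big(\|M\|_{\mathrm F}^2-\mathbb E_tb\big).\tag{12}
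$$

It remains to bound $\mathbb E_tb$ from below for $0\le t\le1$.

The trace-zero symmetric matrices form an irreducible representation of the orthogonal group, of dimension $(N+2)(N-1)/2$. Since $\|Q\|_{\mathrm F}^2=N$, it follows that

$$
\Psi''(0)=\frac{2N\|M\|_{\mathrm F}^2}{(N+2)(N-1)}\le\frac{2\|M\|_{\mathrm F}^2}N.
$$

Comparison with (12) shows that $\mathbb E_0b\ge0$.

Because $\Psi\ge0$, the relative entropy of the tilted law is $t\Psi'(t)-\Psi(t)\le4\|M\|_{\mathrm F}^2/N$. Write $Q=OQ_0O^\top$ with $O$ uniform on $SO(N)$. Then $b$ is $4\|M\|\|M\|_{\mathrm F}$-Lipschitz in $O$ for the Frobenius norm.

A $\Lambda$-Lipschitz function $F$ on $SO(N)$ satisfies $\log\mathbb Ee^{s(F-\mathbb EF)}\le Cs^2\Lambda^2/N$ for all real $s$ (Meckes, 2019, Chapter 5). The Donsker–Varadhan inequality, optimized over $s$, gives

$$
|\mathbb E_tb-\mathbb E_0b|\le C\|M\|\,\|M\|_{\mathrm F}^2/N .
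$$

Insert this in (12) and integrate over $[0,1]$. ∎

### F.5 Proof of Lemma A.5

**The prior.** Draw $\theta\sim\mathcal N(0,\tau^2P_0)$ with $\tau^2=1/(n\varepsilon^2)$. If $\|\theta\|\le2\tau\sqrt d$, set $\mathcal T^\star=\mathcal R(\mathcal T_0+\theta)$. Otherwise set $\mathcal T^\star=\mathcal T_0$. The second case has probability at most $e^{-d/2}=o(\varepsilon)$.

Assumption 3.2(1) gives $A\|\mathcal T^\star-\mathcal T_0\|=O(\varepsilon^4)$. By Lemma A.1, $\mathcal H$ is admissible and $v_{\mathcal T^\star}(\mathcal H)=(1+o(\varepsilon))v_0$. The length condition in (1) therefore gives

$$
\mathbb ER\le1+\varepsilon+o(\varepsilon).\tag{13}
$$

**Linearization.** Outside the exceptional event,

$$
\|\mathcal T^\star-\mathcal T_0-\theta\|\le C\tau^2d\le\frac{C\varepsilon^3}{A\sqrt n}.
$$

Replace $\mathcal T^\star$ by $\mathcal T_0+\theta$. By Pinsker's inequality, the joint law of $\theta$ and the data changes by $o(\varepsilon)$ in total variation. The target moves by at most $C\varepsilon^3\sqrt{v_0/n}$. In this linear model, the interval enlarged by that amount has coverage at least $1-\alpha-o(\varepsilon)$.

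**The posterior.** In the linear model, the target is Gaussian given the data and the tape. Its variance is $s^2=h^\top(n\widehat\Sigma+\tau^{-2}I)^{-1}h$, where $h=P_0\mathcal H$ and $\widehat\Sigma$ is the empirical second-moment matrix of $P_0\mathcal X_t$. Apply the Cauchy–Schwarz inequality with $g=V_0h$, for which $g^\top\Sigma g=v_0$ and $\|g\|^2\le\kappa v_0$. This gives

$$
ns^2\ge\frac{v_0^2}{g^\top\widehat\Sigma g+\varepsilon^2\|g\|^2}\ge\frac{v_0}{\Gamma^2},\qquad\Gamma^2=\frac{g^\top\widehat\Sigma g}{v_0}+\kappa\varepsilon^2\sim\frac{\chi_n^2}n+\kappa\varepsilon^2 .
$$

Wherever it is centered, the enlarged interval has posterior probability at most $2\Phi(\Gamma(zR+C\varepsilon^3))-1$. We have $\Phi(\Gamma u)-\Phi(u)\le(\Gamma-1)_+$ for $u\ge0$, and $\mathbb E(\Gamma-1)_+=o(\varepsilon)$. Hence

$$
\mathbb E\Phi(zR)\ge\Phi(z)-o(\varepsilon).\tag{14}
$$

The integrand is bounded, so (14) also holds in the original model. Combining (13) and (14) gives $\mathbb E\ell(R)\le\varepsilon+o(\varepsilon)$. ∎
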